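# Chasing Subspaces Has Linear Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model that is updated on a data stream should fit the latest data and change little over time. We study how well an online learner can balance these goals against a learner who knows the whole stream. In the most basic case, the learner must move onto each of a sequence of hyperplanes in $d$-dimensional Euclidean space. The optimal competitive ratio for this problem, as for general convex body chasing, was known to lie between $\Omega(\sqrt d)$ and $O(d)$. We prove that it is $\Theta(d)$, even for randomized algorithms. It follows that chasing affine subspaces, convex bodies and convex functions has ratio $\Theta(d)$ in every $d$-dimensional normed space. We also determine the dependence of the Euclidean ratio on the horizon, up to a factor $O(\sqrt{\log d})$. Finally, we consider online principal component analysis in $\mathbb R^p$ with excess reconstruction error and a switching cost. For every fixed rank its ratio is $\Theta(p)$, whereas the corresponding experts problem has ratio $\Theta(\log p)$.

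## 1 Introduction

Linear regression and principal component analysis (PCA) are often run on data that arrive over time. When other systems depend on the fitted model, every change to it has a price. Smoothed online learning accounts for this by charging the learner for its loss and for the distance it moves [13, 16]. Performance is measured by the competitive ratio, which compares the learner with the best sequence of models in hindsight.

In regression, fitting an observation exactly means moving onto a hyperplane. This is a special case of convex body chasing, introduced by Friedman and Linial [15] in 1993, who gave a lower bound of $\sqrt d$ in Euclidean space. Argue et al. [3] and Sellke [18] achieved the ratio $O(\min\{d,\sqrt{d\log T}\})$ for $T$ requests. It remained open whether the factor $\sqrt{\log T}$ can be removed, that is, whether the answer is $\sqrt d$, $d$, or in between (see [22] for a recent account). For nested requests, $O(\sqrt{d\log d})$ is achievable [11].

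In PCA, the model is itself a subspace. For static regret, learning a direction is essentially no harder than learning a coordinate [20], and Warmuth [19] asked how far this "free matrix lunch" extends. Tracking a coordinate of $\mathbb R^p$ under switching costs has competitive ratio $\Theta(\log p)$ [8]. One may hope for the same when tracking a direction.

In this paper, we prove that both problems have a ratio that is linear in the dimension. Table 1 summarizes the results. All lower bounds come from one random sequence of hyperplanes, in which different coordinates of the normal vector are resampled on different time scales.

| Problem | Previous bounds | This paper |
|---|---|---|
| Hyperplanes, convex bodies or convex functions in $\ell_2^d$ | $\Omega(\sqrt d)$, $O(d)$ [15, 3, 18] | $\Theta(d)$ |
| Affine subspaces, convex bodies or convex functions in any $d$-dimensional norm | $O(d)$, tight in $\ell_\infty^d$ [18] | $\Theta(d)$ |
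| $k$-dimensional affine subspaces in $\ell_2^d$ | $\Omega(\sqrt k)$, $O(k)$ [15, 2] | $\Theta(k)$ |
| Fixed-rank PCA in $\mathbb R^p$, excess loss | none known to us | $\Theta(p)$ |

**Table 1: Competitive ratios of randomized algorithms.** In the first three rows, the lower bounds are new and the upper bounds are those cited.

After fixing the setting, we explain the mechanism in §1.2. The hard sequence is defined in §2, and the main results are stated in §3 and §4. Appx. A discusses related work and Appx. B contains the proofs.

### 1.1 Setting and notation

A *chasing problem* consists of a metric space $(X,\delta)$, a starting point $x_0$, and a class of losses $f:X\to[0,\infty]$. In round $t$, the algorithm sees $f_t$ and then chooses $x_t$. Its cost is
$$\mathrm{ALG}:=\sum_{t=1}^T\bigl(f_t(x_t)+\delta(x_{t-1},x_t)\bigr).$$
We write $\mathrm{OPT}$ for the infimum of this sum over all $x_1,\dots,x_T$. *Chasing sets* is the case where $f_t$ is $0$ on a nonempty closed set $K_t$ and infinite elsewhere. In normed spaces we take $x_0=0$. Convex bodies are compact convex sets, and convex functions are finite and nonnegative.

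A randomized algorithm is *$R$-competitive* if there is a constant $b$ such that $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}+b$ for every fixed input. The *competitive ratio* of the problem is the infimum of such $R$. We ask the following question.

> How does the competitive ratio of chasing subspaces grow with the dimension?

We write $e_i$ for the standard basis vectors and $[n]:=\{1,\dots,n\}$. A *sign* is a uniform random element of $\{-1,1\}$.

### 1.2 Motivating example

This subsection is informal. The classical lower bound fixes the $d$ coordinates to random signs, one at a time. An online algorithm pays $d$. An offline algorithm moves all coordinates together and pays $\sqrt d$.

Our construction also lets the offline algorithm use each new coordinate to reduce the work done by the earlier ones. Suppose that a random sequence of $T$ equations $\langle a_t,y\rangle=1$ can be served by a closed path of length $cT$. Introduce a new variable $z$ and play $3N$ independent copies of the sequence. The first and last $N$ copies do not involve $z$. In the $l$th middle copy, the equations become
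$$\langle a_t,y\rangle+\xi_l\,z/T=1,$$
where $\xi_l$ is a sign that stays fixed during that copy.

The offline algorithm sets $z=\pm T$ according to the majority of the $N$ signs. The right-hand side left for $y$ is then $0$ or $2$, and zeros outnumber twos by about $\sqrt N$. The trips to $z=\pm T$ and back take place during the outer copies, while $y$ is moving anyway. By Pythagoras, their cost enters only to second order. The cost per request therefore changes as
$$c^2\ \longmapsto\ c^2\bigl(1-\Omega(N^{-1/2})\bigr)+O(N^{-2}).$$
Taking $N$ of order $c^{-4/3}$ and iterating $d$ times gives $c=O(d^{-3/2})$.

An online algorithm knows only the current sign. A unit move in $z$ thus adds at most $1$, in expectation, to the sum of all remaining left-hand sides. With $d$ variables, a unit move adds $O(\sqrt d)$. Each equation requires a left-hand side of $1$, so the online cost per request is $\Omega(d^{-1/2})$. The two costs differ by a factor of order $d$.

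## 2 The cascade

We now define the hard sequence. It has $m$ levels with $w$ coordinates each. The case $w=1$ gives the linear lower bound, and larger $w$ gives shorter sequences. For $n\ge1$, set
$$\nu_n:=n+99,\qquad N_n:=\lceil \nu_n^2/144\rceil,\qquad T_1:=w,\qquad T_{n+1}:=3wN_nT_n .$$

**Definition 2.1 (Cascade).** The *cascade of width $w$ and depth $n$* is a random sequence of $T_n$ nonzero vectors in $\mathbb R^{nw}$.

At depth $1$, it is $a_t=10\,\xi_te_t$ for $t\in[w]$, with independent signs $\xi_t$.

At depth $n+1$, concatenate $3wN_n$ independent cascades of depth $n$ and append $w$ coordinates to each vector as follows.

- The first $wN_n$ and the last $wN_n$ copies are *idle*. Their vectors are extended by $0$.
- The middle $wN_n$ copies are *active* and are indexed in a fixed order by $(i,l)\in[w]\times[N_n]$. Every vector of copy $(i,l)$ is extended by $\xi_{il}e_i/T_n$, where the $\xi_{il}$ are new independent signs.

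The associated requests are the hyperplanes $H_t:=\{x:\langle a_t,x\rangle=1\}$. The first proposition says that an online algorithm has to keep moving in order to serve them.

**Proposition 2.2 (Online movement).** *Let $(a_t)$ be a concatenation of finitely many independent cascades of width $w$ and depth $m$. Let $x_0=0$ and let each $x_t\in\mathbb R^{mw}$ be a function of $a_1,\dots,a_t$. Then*
$$\mathbb E\sum_t\langle a_t,x_t\rangle\ \le\ \sqrt{\nu_m}\ \mathbb E\sum_t\|x_t-x_{t-1}\|_2 .$$

A *tour* is a polygonal path that starts at $0$, visits $H_1,H_2,\dots$ in this order, and returns to $0$. One point may serve several consecutive requests. The length of any tour is an upper bound on $\mathrm{OPT}$.

**Proposition 2.3 (Offline tours).** *Each realization of the cascade of width $w$ and depth $m$ can be assigned a tour such that its length $L_m$ satisfies*
$$\mathbb E[L_m]\ \le\ \frac{200\,T_m}{\sqrt w\,\nu_m^{3/2}} .$$

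## 3 Competitive ratios in normed spaces

An algorithm that serves every request has $\sum_t\langle a_t,x_t\rangle=T_m$. The two propositions then separate its expected cost from the optimum by a factor $\nu_m\sqrt w/200$.

**Theorem 3.1 (Euclidean hyperplanes).** *Let $d\ge1$.*

*(i) The competitive ratio of chasing hyperplanes in $\ell_2^d$ is at least $d/200$.*

*(ii) Let $T\ge(16d)^2$. On inputs of length at most $T$, the ratio is at least*
$$\frac{\sqrt{dm}}{300},\qquad\text{where}\qquad m:=\min\Bigl\{d,\Bigl\lfloor\frac{\log T}{2\log(16d)}\Bigr\rfloor\Bigr\}.$$

Part (ii) matches the upper bound $O(\min\{d,\sqrt{d\log T}\})$ of [3, 18] up to a factor $O(\sqrt{\log d})$. Together with [11], part (i) shows that general requests are polynomially harder than nested ones.

Lower bounds for chasing pass from quotients and subspaces to the ambient space. Milman's quotient-of-subspace theorem [17] therefore extends the Euclidean result to all norms.

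**Theorem 3.2 (All norms).** *There is a universal constant $c>0$ such that, in every $d$-dimensional real normed space, the competitive ratios of chasing affine subspaces, convex bodies and convex functions all lie between $cd$ and $d+1$.*

The upper bound is Sellke's [18]. His functional Steiner point algorithm is thus optimal up to a universal constant in every normed space.

**Corollary 3.3 (Low-dimensional requests and least squares).**

*(i) For $1\le k<d$, chasing $k$-dimensional affine subspaces of $\ell_2^d$ has competitive ratio $\Theta(k)$.*

*(ii) Chasing the losses $f_t(x)=(\langle u_t,x\rangle-y_t)^2$ in $\ell_2^d$ has competitive ratio between $d/200$ and $d+1$.*

## 4 Online PCA with switching costs

Let $1\le k<p$, and let $\mathcal P_k$ be the set of rank-$k$ orthogonal projectors on $\mathbb R^p$. We measure movement by $\|P-P'\|_{\rm op}$, the sine of the largest principal angle. In round $t$, a covariance matrix $\Sigma_t\succeq0$ is revealed. We consider the *reconstruction loss* and the *excess loss*,
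$$f^{\rm rec}_t(P):=\operatorname{Tr}\bigl(\Sigma_t(I-P)\bigr),\qquad f^{\rm exc}_t(P):=f^{\rm rec}_t(P)-\min_{P'\in\mathcal P_k}f^{\rm rec}_t(P').$$
Denote the corresponding competitive ratios by $R^{\rm rec}_{p,k}$ and $R^{\rm exc}_{p,k}$.

**Theorem 4.1 (Online PCA).** *For all $1\le k<p$,*
$$\frac{k}{200}\le R^{\rm rec}_{p,k}\le 65\,k(p-k),\qquad \frac{\max\{k,p-k\}}{200}\le R^{\rm exc}_{p,k}\le 65\,k(p-k).$$
*The lower bounds hold even if the online algorithm may output any matrix with $0\preceq P\preceq I$ and $\operatorname{Tr}P=k$, while $\mathrm{OPT}$ is restricted to $\mathcal P_k$.*

Hence $R^{\rm exc}_{p,k}=\Theta(p)$ for every fixed $k$, and $R^{\rm rec}_{p,k}=\Theta(p)$ for every fixed $p-k$.

For comparison, take $k=1$ and the excess loss, and allow only diagonal matrices $\Sigma_t$ and $P_t$. This is the uniform metrical task system on $p$ points, whose ratio is $\Theta(\log p)$ [8]. Passing from coordinates to directions therefore increases the ratio exponentially. By the last claim of the theorem, this also applies to methods that maintain an average of projectors, such as matrix multiplicative weights.

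The choice of norm is not essential. For any Schatten norm, the lower bounds lose at most a factor $2$, because the offline moves in our proof have rank at most two. The upper bounds lose at most a factor $2\min\{k,p-k\}$, which bounds the rank of $P-P'$.

### 4.1 An algorithm for the upper bound

The problem is not convex, but near any projector $C$ it is within a factor $2$ of a convex problem in dimension $k(p-k)$. This gives a local algorithm $\mathcal A_C$ (Lemma B.4). We combine the local algorithms by exponential weights, following Blum and Burch [6].

Time is divided into phases. The *value* of a phase so far is the least cost of serving its rounds. In the first phase this cost is measured from $P_0$, and in later phases the starting point is free. A round is *final*, and ends its phase, if it makes the value exceed $1/4$.

**Algorithm 1.** Fix a smallest $1/4$-net $\mathcal N$ of $\mathcal P_k$. After seeing $f_t$, act as follows.

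1. In a final round, move to a minimizer of $f_t$.
2. In the other rounds of the first phase, follow $\mathcal A_{P_0}$.
3. In the other rounds of a later phase, simulate $\mathcal A_C$ for all $C\in\mathcal N$, restarted at the beginning of the phase. Let $\pi_t(C)$ be proportional to $\exp(-W_t(C))$, where $W_t(C)$ is the cost of $\mathcal A_C$ in the phase up to and including round $t$. Follow $\mathcal A_{C_t}$, where $C_t\sim\pi_t$ is maximally coupled with $C_{t-1}$.

## 5 Discussion and future work

We showed that chasing subspaces has a linear competitive ratio. This closes the gap for convex body chasing in every norm and determines the ratio of fixed-rank online PCA with excess loss. We did not optimize the constants.

Several questions remain. For bounded horizons, a factor $\sqrt{\log d}$ separates Thm. 3.1(ii) from the upper bound. Thm. 4.1 does not determine the ratio when both $k$ and $p-k$ grow, nor whether $R^{\rm rec}_{p,k}$ is bounded in terms of $k$ alone. Algorithm 1 uses an exponentially large net, and we do not know an efficient algorithm with the same guarantee.

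## Appendix A. Further related work

**Algorithms for chasing.** Friedman and Linial [15] gave competitive algorithms for lines and for convex sets in the plane. Lines admit the ratio $3$ in every dimension [5]. Ratios exponential in $d$ were obtained for affine subspaces [1] and then for convex bodies [12], before the linear bounds of [3, 18]. Dimension-free ratios are possible for restricted losses, such as well-conditioned ones [2]. Our least-squares losses have rank-one Hessians and fall outside these classes.

**Lower bounds.** The previous lower bound in $\ell_q^d$ is $\Omega(\max\{\sqrt d,d^{1-1/q}\})$ [11], and the constant in the Euclidean case was improved in [9]. These bounds hold for nested requests, which cannot give more than $O(\sqrt{d\log d})$ in Euclidean space.

Recursive constructions in which the offline algorithm profits from the fluctuations of random choices are a known tool for metrical task systems [7, 4, 10]. Our majority step is an instance of that idea. The new ingredients are to realize each level of the recursion by one extra variable in a linear equation, and to spread the movement of that variable over the movement of all lower levels.

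**Stable subspaces.** Penalizing the distance between consecutive projectors goes back at least to evolutionary spectral clustering [14]. Woodruff and Zhou [21] bound the total squared movement needed to keep a near-optimal subspace for a growing matrix. Their bounds are absolute, whereas ours compare with the best trajectory for the given input.

## Appendix B. Proofs

### B.1 Additional intermediate results

We use the following two published theorems.

**Theorem B.1 (Sellke [18]).** *In every $d$-dimensional real normed space, there is a deterministic algorithm for chasing convex functions with $\mathrm{ALG}\le(d+1)\,\mathrm{OPT}$ on every input.*

**Theorem B.2 (Milman [17]).** *There is a universal constant $\kappa$ such that every $d$-dimensional real normed space $X$ has a quotient of a subspace that has dimension $n\ge d/2$ and Banach–Mazur distance at most $\kappa$ from $\ell_2^n$. Equivalently, there are a subspace $F\subseteq X$ and a linear map $\Phi:F\to\mathbb R^n$ such that $\|\Phi x\|_2\le\|x\|$ for all $x\in F$, and every $y\in\mathbb R^n$ has a preimage of norm at most $\kappa\|y\|_2$.*

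The next lemma is the easy direction of Yao's principle.

**Lemma B.3 (Averaging).** *Let $\beta>0$. Suppose that for every integer $r\ge1$ there is a finitely supported random input on which $\mathbb E[\mathrm{OPT}]\le r\beta$ and every deterministic online algorithm has expected cost at least $r\alpha$. Then the competitive ratio is at least $\alpha/\beta$.*

*Proof.* Conditioning on its internal randomness shows that a randomized algorithm also has expected cost at least $r\alpha$. If it is $R$-competitive, then $r\alpha\le Rr\beta+b$ for all $r$. Let $r\to\infty$. ∎

**Lemma B.4 (Local algorithms for PCA).** *Let $D:=k(p-k)$ and $C\in\mathcal P_k$, and consider either loss of §4. There is a deterministic online algorithm $\mathcal A_C$ starting at $C$ with the following property. If some path starting at $C$ serves the input at total cost $v\le1/2$, then $\mathcal A_C$ pays at most $2(D+1)v$.*

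*Proof.*

**Step 1: write both losses in one form.** There are $A_t,B_t\succeq0$ such that
$$f_t(P)=\operatorname{Tr}(A_t(I-P))+\operatorname{Tr}(B_tP)\qquad\text{for all }P\in\mathcal P_k .$$
For the reconstruction loss, take $A_t=\Sigma_t$ and $B_t=0$. For the excess loss, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma_t$, and let $A_t$ and $B_t$ be the positive and negative parts of $\Sigma_t-\lambda_kI$. The right-hand side then equals $\sum_{i\le k}\lambda_i-\operatorname{Tr}(\Sigma_tP)$, as required.

**Step 2: compare with a convex problem.** Choose orthonormal coordinates in which $C=\operatorname{diag}(I_k,0)$. For $Y\in\mathbb R^{(p-k)\times k}$, set
$$U_Y:=\begin{pmatrix}I_k\\ Y\end{pmatrix},\qquad V_Y:=\begin{pmatrix}-Y^\top\\ I_{p-k}\end{pmatrix},\qquad g_t(Y):=\operatorname{Tr}(V_Y^\top A_tV_Y)+\operatorname{Tr}(U_Y^\top B_tU_Y).$$
The function $g_t$ is convex and nonnegative. Let $P_Y$ be the projector onto the range of $U_Y$. Then $I-P_Y$ projects onto the range of $V_Y$. All squared singular values of $U_Y$ and $V_Y$ lie in $[1,1+\|Y\|_{\rm op}^2]$, so
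$$f_t(P_Y)\le g_t(Y)\le(1+\|Y\|_{\rm op}^2)f_t(P_Y).\tag{1}$$
Projectors of equal rank satisfy $\|P-P'\|_{\rm op}=\|(I-P')P\|_{\rm op}$. Since $V_{Y'}^\top U_Y=Y-Y'$, this gives
$$\|P_Y-P_{Y'}\|_{\rm op}=\bigl\|(I+Y'Y'^\top)^{-1/2}(Y-Y')(I+Y^\top Y)^{-1/2}\bigr\|_{\rm op}.\tag{2}$$
The right-hand side is always at most $\|Y-Y'\|_{\rm op}$. It is at least $\frac12\|Y-Y'\|_{\rm op}$ when $Y$ and $Y'$ have norm at most $1$.

**Step 3: apply Thm. B.1.** Run that algorithm on the losses $g_t$, in the operator norm and from $Y_0=0$. Let $\mathcal A_C$ output $P_{Y_t}$. By (1) and (2), it pays no more than the simulated algorithm.

A path of cost $v\le1/2$ stays within distance $1/2$ of $C$. The range of each of its points is therefore a graph over the range of $C$, so the point equals $P_Y$ for some $Y$. By (2), $\|Y\|_{\rm op}/(1+\|Y\|_{\rm op}^2)^{1/2}\le1/2$, and hence $\|Y\|_{\rm op}\le1$. By (1) and (2), the convex problem has optimum at most $2v$. The claim follows from Thm. B.1. ∎

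### B.2 Proof of Prop. 2.2

Let $\mathcal F_t$ be generated by $a_1,\dots,a_t$, and define $b_t:=\sum_{s\ge t}\mathbb E[a_s\mid\mathcal F_t]$.

**Step 1: bound $b_t$.** Split $\mathbb R^{mw}$ into $m$ blocks of $w$ coordinates, one per level. Put $\tau_1:=1$ and $\tau_n:=T_{n-1}$ for $n\ge2$. For block $n$, partition time into consecutive intervals of length $\tau_n$.

By Defn. 2.1, block $n$ of $a_s$ is constant on each such interval. It is either zero or a deterministic vector times a sign, and this sign is used in no other interval or block. The vector has norm $10$ if $n=1$ and norm $1/\tau_n$ if $n\ge2$.

The sign of an interval that begins after time $t$ is independent of $\mathcal F_t$ and has mean zero. Only the interval containing $t$ therefore contributes to block $n$ of $b_t$. Its contribution has norm at most $10$ for $n=1$ and at most $1$ for $n\ge2$. Thus
$$\|b_t\|_2^2\le100+(m-1)=\nu_m .$$

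**Step 2: sum by parts.** Let $\Delta_t:=x_t-x_{t-1}$, which is $\mathcal F_t$-measurable. All variables take finitely many values, and $x_s=\sum_{t\le s}\Delta_t$. Hence
$$\mathbb E\sum_s\langle a_s,x_s\rangle=\sum_t\mathbb E\Bigl\langle\sum_{s\ge t}a_s,\Delta_t\Bigr\rangle=\sum_t\mathbb E\langle b_t,\Delta_t\rangle\le\sqrt{\nu_m}\sum_t\mathbb E\|\Delta_t\|_2 .\qquad∎$$

### B.3 Proof of Prop. 2.3

We construct the tours recursively and prove by induction that
$$u_n:=\frac{w\,\mathbb E[L_n^2]}{T_n^2}\le\frac{200^2}{\nu_n^3}.\tag{3}$$
This suffices, since $\mathbb E[L_m]\le\mathbb E[L_m^2]^{1/2}$.

**Step 1: depth one.** The point $(\xi_1,\dots,\xi_w)/10$ lies on all $w$ hyperplanes. Going there and back gives $L_1=\sqrt w/5$. Thus $u_1=1/25=200^2/100^3$.

**Step 2: construct the tour at depth $n+1$.** Write $N:=N_n$ and $M:=wN$. Write points as $(y,z)\in\mathbb R^{nw}\times\mathbb R^w$. Each of the $3M$ copies has a tour in $\mathbb R^{nw}$ that depends only on that depth-$n$ cascade. These tours are therefore independent of the new signs $\xi_{il}$.

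Let $Z_i:=\sum_{l=1}^N\xi_{il}$. Put $\sigma_i:=1$ if $Z_i\ge0$ and $\sigma_i:=-1$ otherwise, and set
$$z^\star:=T_n(\sigma_1,\dots,\sigma_w),\qquad\text{so that}\qquad\|z^\star\|_2^2=wT_n^2 .$$
The new tour has three parts.

*(a) The first idle copies.* Concatenate their tours into a closed path $y(s)$, parametrized by arc length $s\in[0,S]$. Here $S>0$, because no request contains the origin. Follow the path $s\mapsto(y(s),(s/S)z^\star)$. The requests of these copies do not involve $z$, so all of them are served in order. This part ends at $(0,z^\star)$ and has length
$$\Lambda_1=\sqrt{S^2+wT_n^2}.$$

*(b) The active copies.* Keep $z=z^\star$. A request in copy $(i,l)$ then reads
$$\langle a,y\rangle=1-\sigma_i\xi_{il}=:\omega_{il}\in\{0,2\},$$
where $a$ is the corresponding vector of the depth-$n$ cascade. Serve the copy by its own tour multiplied by $\omega_{il}$. This starts and ends at $y=0$. If $L^{(il)}$ denotes the length of the unscaled tour, this part has length
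$$\Lambda_2=\sum_{i,l}\omega_{il}L^{(il)}.$$

*(c) The last idle copies.* Proceed as in (a), moving $z$ from $z^\star$ back to $0$. The length $\Lambda_3$ of this part has the same distribution as $\Lambda_1$.

**Step 3: bound the idle parts.** The variable $S$ is a sum of $M$ copies of $L_n$. By Minkowski's inequality,
$$\mathbb E[\Lambda_1^2]=\mathbb E[\Lambda_3^2]\le M^2\,\mathbb E[L_n^2]+wT_n^2 .\tag{4}$$

**Step 4: bound the active part.** We have $\mathbb E[Z_i^2]=N$ and $\mathbb E[Z_i^4]\le3N^2$. Hölder's inequality gives
$$\mathbb E|Z_i|\ge\frac{\mathbb E[Z_i^2]^{3/2}}{\mathbb E[Z_i^4]^{1/2}}\ge\sqrt{N/3}.$$
Since $N^{-1/2}\le12/100<2/\sqrt3-1$, it follows that
$$\mathbb E\bigl[(N-|Z_i|)^2\bigr]\le N^2\Bigl(1-\frac{2}{\sqrt{3N}}+\frac1N\Bigr)\le N^2\Bigl(1-\frac1{\sqrt N}\Bigr).$$
The weights $\omega_{il}$ are nonnegative and independent of the lengths $L^{(il)}$, and $\sum_l\omega_{il}=N-|Z_i|$. Apply Minkowski's inequality, first conditionally on the new signs and then to the sum over $i$. This yields
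$$\mathbb E[\Lambda_2^2]\le\mathbb E\Bigl[\Bigl(\sum_{i=1}^w(N-|Z_i|)\Bigr)^2\Bigr]\,\mathbb E[L_n^2]\le M^2\Bigl(1-\frac1{\sqrt N}\Bigr)\mathbb E[L_n^2].\tag{5}$$

**Step 5: solve the recursion.** We have $L_{n+1}^2\le3(\Lambda_1^2+\Lambda_2^2+\Lambda_3^2)$. By (4) and (5),
$$\mathbb E[L_{n+1}^2]\le9M^2\Bigl(1-\frac1{3\sqrt N}\Bigr)\mathbb E[L_n^2]+6wT_n^2 .$$
Multiplying by $w/T_{n+1}^2=w/(9M^2T_n^2)$ gives
$$u_{n+1}\le\Bigl(1-\frac1{3\sqrt N}\Bigr)u_n+\frac2{3N^2}.$$
Let $\nu:=\nu_n\ge100$. Then $\nu^2/144\le N\le\nu^2/144+1\le\nu^2/121$. Using (3) and $12^4\le200^2$, we obtain
$$u_{n+1}\le\frac{200^2}{\nu^3}\Bigl(1-\frac{11}{3\nu}\Bigr)+\frac{2\cdot12^4}{3\nu^4}\le\frac{200^2}{\nu^3}\Bigl(1-\frac3\nu\Bigr)\le\frac{200^2}{(\nu+1)^3}.$$
The last step uses $(1+1/\nu)^{-3}\ge1-3/\nu$. This proves (3) for $n+1$. ∎

### B.4 Proof of Thm. 3.1

Take a cascade with $mw\le d$, pad its vectors with zeros, and request the dilated hyperplanes $rH_t$. Any deterministic algorithm of finite cost has $\langle a_t,x_t\rangle=r$ for all $t$. By Prop. 2.2, applied to its first $mw$ coordinates, its expected cost is at least $rT_m/\sqrt{\nu_m}$. Dilating the tours gives $\mathbb E[\mathrm{OPT}]\le r\,\mathbb E[L_m]$. By Lemma B.3 and Prop. 2.3, the ratio on inputs of length $T_m$ is at least
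$$\frac{T_m}{\sqrt{\nu_m}\,\mathbb E[L_m]}\ge\frac{\nu_m\sqrt w}{200}.\tag{6}$$

*Part (i).* Take $m=d$ and $w=1$.

*Part (ii).* Take $m$ as in the statement and $w:=\lfloor d/m\rfloor\ge d/(2m)$. Then (6) is at least $\sqrt{dm/2}/200\ge\sqrt{dm}/300$. It remains to check the length. For $n<m$, we have $\nu_n\le100m$, and so
$$3wN_n\le3w\nu_n^2/121\le256\,wm^2\le(16d)^2 .$$
Since also $T_1\le(16d)^2$, we get $T_m\le(16d)^{2m}\le T$. ∎

### B.5 Proofs of Thm. 3.2 and Cor. 3.3

*Proof of Thm. 3.2.*

**Step 1: affine subspaces and convex bodies.** Take $F$, $\Phi$ and $n$ from Thm. B.2, and use the cascade of width $1$ and depth $n$. Request the affine subspaces $K_t:=\Phi^{-1}(rH_t)\subseteq F$.

If $x_t\in K_t$, then $\Phi x_t\in rH_t$, and $\Phi$ does not increase distances. By Prop. 2.2, the expected online cost is at least $rT_n/\sqrt{\nu_n}$. Offline, lift each segment of the dilated tour to a segment in $F$ that is at most $\kappa$ times as long. The lifted path visits the sets $K_t$ in order, so $\mathbb E[\mathrm{OPT}]\le\kappa r\,\mathbb E[L_n]$. By Lemma B.3 and (6), the ratio is at least $d/(400\kappa)$.

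For each $r$ there are finitely many lifted paths. Intersecting every $K_t$ with one ball that contains all of them makes the requests compact and preserves both estimates.

**Step 2: convex functions.** An algorithm for convex functions yields one for closed convex sets. Feed it the losses $2\operatorname{dist}(\cdot,K_t)$ and move to a point $x_t'\in K_t$ nearest to its output $x_t$. With $x_0':=0$, the triangle inequality gives
$$\sum_t\|x_t'-x_{t-1}'\|\le\sum_t\bigl(\|x_t-x_{t-1}\|+2\operatorname{dist}(x_t,K_t)\bigr).$$
The optimum for these losses is at most the optimum for the sets. Hence both ratios in Step 1 are at most the ratio for convex functions, which is at most $d+1$ by Thm. B.1. ∎

*Proof of Cor. 3.3.*

*Part (i).* For the lower bound, apply Thm. 3.1(i) inside a fixed subspace of dimension $k+1$. The upper bound is due to Argue, Gupta and Guruganesh [2]. They give an $O(k)$-competitive algorithm for convex sets of dimension at most $k$ in Euclidean space of any dimension.

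*Part (ii).* The upper bound is Thm. B.1. For the lower bound, fix $\eta\in(0,1)$, concatenate $r$ independent cascades of width $1$ and depth $d$, and use the losses $f_t(x):=\eta^{-2}(\langle a_t,x\rangle-1)^2$. For every real $s$,
$$|s|\le\eta^2+\eta^{-2}s^2 .\tag{7}$$
Thus $\langle a_t,x_t\rangle\ge1-\eta^2-f_t(x_t)$. Since $\nu_d\ge1$, Prop. 2.2 gives $\mathbb E[\mathrm{ALG}]\ge rT_d(1-\eta^2)/\sqrt{\nu_d}$. The concatenated tours incur no loss, so $\mathbb E[\mathrm{OPT}]\le r\,\mathbb E[L_d]$. Apply Lemma B.3 and (6), and let $\eta\to0$. ∎

### B.6 Proof of Thm. 4.1

Steps 1–4 prove the lower bounds, and Steps 5–7 prove the upper bounds.

**Step 1: define the input.** After a rotation, $P_0$ projects onto $\mathbb R^k=\operatorname{span}(e_1,\dots,e_k)$. Write $e:=e_{k+1}$ and fix $\eta\in(0,1)$. Let $(a_t)$ be a concatenation of $r$ independent cascades of width $1$ and depth $k$, and set
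$$v_t:=a_t-\eta e,\qquad\Sigma_t:=\eta^{-2}v_tv_t^\top+\sum_{i=1}^ke_ie_i^\top .$$

**Step 2: bound the online reconstruction cost.** Consider a deterministic algorithm with outputs $0\preceq P_t\preceq I$ of trace $k$. Put $Q_t:=I-P_t$, and let $x_t$ consist of the first $k$ coordinates of $Q_te$. Then $x_0=0$ and $\|x_t-x_{t-1}\|_2\le\|P_t-P_{t-1}\|_{\rm op}$.

The trace condition gives $\sum_{i\le k+1}(Q_t)_{ii}\ge1$. Cauchy–Schwarz gives $|v_t^\top Q_te|\le(v_t^\top Q_tv_t)^{1/2}$. Together with (7),
$$\begin{aligned}\langle a_t,x_t\rangle&=v_t^\top Q_te+\eta\,e^\top Q_te\\&\ge-\eta^2-\eta^{-2}v_t^\top Q_tv_t+\eta\Bigl(1-\sum_{i\le k}(Q_t)_{ii}\Bigr)\\&\ge\eta-\eta^2-f_t^{\rm rec}(P_t).\end{aligned}$$
By Prop. 2.2, $\mathbb E[\mathrm{ALG}]\ge rT_k(\eta-\eta^2)/\sqrt{\nu_k}$.

**Step 3: bound the offline reconstruction cost.** For $y\in\mathbb R^k$, let $q(y)$ be the unit vector in the direction of $e+\eta y$. Let $P(y)$ project onto the orthogonal complement of $q(y)$ within $\operatorname{span}(e_1,\dots,e_{k+1})$. Then $P(0)=P_0$. Since $\|e+\eta y\|_2\ge1$,
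$$\|P(y)-P(y')\|_{\rm op}=\sin\angle\bigl(q(y),q(y')\bigr)\le\eta\|y-y'\|_2 .$$
If $y\in H_t$, then $q(y)\perp v_t$, and so $f_t^{\rm rec}(P(y))=q(y)^\top\Sigma_tq(y)\le\eta^2\|y\|_2^2$.

The finitely many tours of Prop. 2.3 lie in a ball around $0$ whose radius $\rho$ depends on neither $\eta$ nor $r$. Following their images under $P(\cdot)$ gives
$$\mathbb E[\mathrm{OPT}]\le r\bigl(\eta\,\mathbb E[L_k]+T_k\eta^2\rho^2\bigr).$$
Apply Lemma B.3 and let $\eta\to0$. By (6), $R^{\rm rec}_{p,k}\ge k/200$.

**Step 4: pass to the excess loss.** Step 3 shows that $0\le\min_Pf_t^{\rm rec}(P)\le\eta^2\rho^2$. Passing to the excess loss thus lowers the online cost by at most $rT_k\eta^2\rho^2$ and does not raise $\mathrm{OPT}$. The same limit gives $R^{\rm exc}_{p,k}\ge k/200$.

The substitutions $P\mapsto I-P$ and $\Sigma_t\mapsto\|\Sigma_t\|_{\rm op}I-\Sigma_t$ preserve movement and excess loss, and they exchange the ranks $k$ and $p-k$. Hence also $R^{\rm exc}_{p,k}\ge(p-k)/200$. Both arguments allow the relaxed outputs of Step 2.

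**Step 5: bound the size of the net.** Let $D:=k(p-k)$ and $j:=\min\{k,p-k\}$, so that $pj\le2D$. The $p\times j$ matrices with orthonormal columns lie in the unit ball of the operator norm. By the volume argument, a maximal $1/4$-separated set of them has at most $9^{pj}$ elements.

For two such matrices $U$ and $U'$,
$$\|UU^\top-U'U'^\top\|_{\rm op}=\|(I-U'U'^\top)(U-U')\|_{\rm op}\le\|U-U'\|_{\rm op}.$$
Passing to projectors, and to their complements if $j\ne k$, gives $\log|\mathcal N|\le2D\log9\le4.4D$.

**Step 6: bound the cost of a later phase.** Consider the non-final rounds of a phase other than the first. Some path serves them at cost at most $1/4$, and its starting point is within $1/4$ of some $C^\star\in\mathcal N$. By Lemma B.4 with $v\le1/2$, the algorithm $\mathcal A_{C^\star}$ pays at most $D+1$ in these rounds.

Let $c_t(C)\ge0$ be the cost of $\mathcal A_C$ in round $t$. Define
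$$\Psi_t:=\sum_{C\in\mathcal N}\exp(-W_t(C)),\qquad h_t:=\log(\Psi_{t-1}/\Psi_t)\ge0,$$
where all $W(C)$ are zero and $\pi$ is uniform at the start of the phase. Jensen's inequality gives
$$\mathbb E[c_t(C_t)]\le\log\mathbb E[\exp(c_t(C_t))]=h_t .$$
Moreover, $\pi_{t-1}\ge\exp(-h_t)\,\pi_t$ pointwise. The maximal coupling therefore satisfies
$$\mathbb P(C_t\ne C_{t-1})\le1-\exp(-h_t)\le h_t .$$
The space $\mathcal P_k$ has diameter $1$. Algorithm 1 thus pays at most $c_t(C_t)+\mathbf 1\{C_t\ne C_{t-1}\}$ in round $t$, plus at most $1$ at the start of the phase. The sum of the $h_t$ telescopes, so its expected cost in these rounds is at most
$$1+2\sum_th_t\le1+2\bigl(\log|\mathcal N|+D+1\bigr)\le10.8D+3 .$$

**Step 7: sum over the phases.** Let $K$ be the number of final rounds. An optimal path pays more than $1/4$ in every completed phase, so $K\le4\,\mathrm{OPT}$. The cost of Algorithm 1 has three parts.

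- The non-final rounds of the first phase have value at most $\min\{1/4,\mathrm{OPT}\}$. By Lemma B.4, they cost at most $2(D+1)\,\mathrm{OPT}$.
- In the final rounds, the algorithm moves at most $K$ in total and incurs no more loss than the optimal path. They cost at most $K+\mathrm{OPT}$.
- There are at most $K$ later phases, and Step 6 bounds the non-final rounds of each.

Altogether,
$$\mathbb E[\mathrm{ALG}]\le(2D+3)\,\mathrm{OPT}+K(10.8D+4)\le(45.2D+19)\,\mathrm{OPT}\le65D\cdot\mathrm{OPT}.\qquad∎$$
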